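# AFFINE INVARIANT NEWTON METHODS FOR MULTIOBJECTIVE OPTIMIZATION: ACCELERATION AND LOWER COMPLEXITY BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained multiobjective problems whose objectives are $\mu$-strongly convex with $L$-Lipschitz Hessians. Let $\beta$ be the length of the first extended Newton step and let $h=L\beta/\mu$. The extended Newton method is known to converge quadratically if $h<1/2$. For large $h$ and in high dimension, we show that the best affine invariant method needs $h$ evaluations, up to logarithmic factors, to enter this regime in the worst case. A method that may use the underlying norm needs only about $h^{4/7}$. If the Hessians are instead assumed to lie between $\mu I$ and $\kappa\mu I$ with $\kappa$ large, the affine invariant complexity in high dimension for relative accuracy $\varepsilon$ is $\Theta(\kappa\log(1/\varepsilon))$, so the accelerated rate $\sqrt\kappa\log(1/\varepsilon)$ is unattainable. The upper bounds assume known scalar parameters and exactly solved convex subproblems. The lower bounds hold already for one objective, allow derivatives of every order and, in sufficiently large dimension, cover randomized methods.

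**Key words.** Multiobjective optimization; Newton method; affine invariance; Kantorovich criterion; oracle complexity; acceleration

**AMS subject classifications.** Primary, 90C29, 90C60; Secondary, 65K05, 90C25

## 1. Introduction

Given twice continuously differentiable and strongly convex functions $F_1,\dots,F_m$ on $\mathbb R^l$, we look for a Pareto optimum of

$$\min_{x\in\mathbb R^l}\ F(x):=(F_1(x),\dots,F_m(x))^T \tag{1.1}$$

that is at least as good as an initial point $x_0$ in every objective. The case $m=1$ is included.

The extended Newton method of Fliege, Graña Drummond and Svaiter [11] moves along the solution $s(x)$ of

$$\theta(x):=\min_{s\in\mathbb R^l}\ \max_{j}\ \nabla F_j(x)^Ts+\tfrac12 s^T\nabla^2F_j(x)s. \tag{1.2}$$

Wang, Hu, Yu, Li and Yang [22] developed a Kantorovich theory for it. Suppose that the objectives are $\mu$-strongly convex with $L$-Lipschitz Hessians. Their Theorem 4.1 then gives quadratic convergence from $x_0$ as soon as the *Kantorovich number*

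$$h:=L\|s(x_0)\|/\mu$$

is less than $1/2$. They also prove global convergence with line searches, but do not bound the work done before the quadratic phase. We ask how much work this phase requires when $h$ is large.

One reason for using Newton's method is that its iterates do not depend on the choice of coordinates; see [6]. A theorem about such an *affine invariant* method holds in the most favorable Euclidean norm, which the user does not need to find. The fastest known global methods lack this property. To describe them, we use the merit function of [21],

$$u(x):=\max_{y\in\mathbb R^l}\ \min_j\ \big(F_j(x)-F_j(y)\big),\qquad \Delta:=L^2u(x_0)/\mu^3. \tag{1.3}$$

For $m=1$, $u$ is the optimality gap. In that case the damped Newton method reaches the quadratic phase in $O(\Delta)$ steps [19]. Dvurechensky and Nesterov [10] lowered this to $\Delta^{1/2}$, up to a logarithm, by path following. Both methods are affine invariant. Cubic regularization [20] and its accelerations [16, 15, 4] use the norm, and the accelerations reach the order $\Delta^{1/7}$; see [2] for the corresponding lower bound.

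Affine invariant stepsize rules, with rates expressed through local norms, are studied in [13, 14]. The affine invariant methods of [5, 9] take their geometry from a given bounded feasible set, which (1.1) does not have. Regularized Newton methods for several objectives [12, 24] use the norm.

We show that affine invariance is incompatible with the optimal rates, and we determine what it costs. The lower bounds below require the dimension to grow with the parameters.

- **Lipschitz Hessians** (Theorem 4.1). An affine invariant method reaches the quadratic phase in $O(\Delta^{1/4}(\log\log\Delta)^2)$ evaluations, for every $m$. Every affine invariant method needs $\Omega(\Delta^{1/4}/\log\Delta)$ evaluations in the worst case.
- **The Kantorovich number** (Theorem 4.2). In terms of $h$, the two bounds are $O(h(\log\log h)^2)$ and $\Omega(h/\log^2h)$. The number that governs the semilocal theory of [22] therefore also measures the global complexity.
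- **Bounded Hessians** (Theorem 4.3). With condition number $\kappa$ and no Lipschitz bound on the Hessians, the affine invariant complexity for relative accuracy $\varepsilon$ is $\Theta(\kappa\log(1/\varepsilon))$. This is the rate of gradient descent run in the right norm, and derivatives of higher order do not improve it.

To our knowledge, the lower bounds and the upper bounds under the Lipschitz condition are new even for $m=1$.

The upper bound comes from a proximal method whose metric is the Hessian of a weighted sum of the objectives. The main estimate (Lemma 3.1) shows that the Hessian at a proximal point controls the distance to the solution. The inner solver combines known ideas: cubic steps for maxima of functions [20, 8], contracting proximal iterations [7], and amortization of inner loops [15].

The lower bound starts from Nesterov's chain quadratic [18]. Flattening the links of a chain near zero, and hiding the chain by a rotation, are standard devices [17, 23, 1, 3]. Here the norm must be hidden as well. We construct a link that is an isotropic quadratic near zero. Away from zero it becomes stiffer in one direction and softer in the other, while the determinant of its Hessian stays bounded below. This determinant bound produces the sharp exponent $1/4$.

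Section 2 fixes the model and collects auxiliary estimates. Section 3 contains the accelerated method and the lower bound. The three theorems above are deduced in Section 4.

## 2. Notation and preliminary results

For a positive definite matrix $M$ we write $\|v\|_M:=(v^TMv)^{1/2}$. Inequalities between vectors are componentwise. For $\lambda$ in the unit simplex of $\mathbb R^m$, we put $F_\lambda:=\sum_j\lambda_jF_j$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

### 2.1. Problem classes and methods

**Definition 2.1.** *Let $\kappa\in[1,\infty]$ and $\Lambda\in(0,\infty]$. We write $F\in\mathcal F(\kappa,\Lambda)$ if there is a positive definite matrix $B$ such that, for all $j,x,y,v$,*

$$B\preceq\nabla^2F_j(x)\preceq\kappa B,\qquad |v^T(\nabla^2F_j(x)-\nabla^2F_j(y))v|\le\Lambda\|x-y\|_B\|v\|_B^2. \tag{2.1}$$

*An infinite parameter means that the corresponding bound is omitted.*

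The assumptions of Section 1 are the case $B=\mu I$ and $\Lambda=L/\mu^{3/2}$. In general, $\Delta=\Lambda^2u(x_0)$ and $h=\Lambda\|s(x_0)\|_B$. Replacing $(F,B)$ by $(\Lambda^2F,\Lambda^2B)$ reduces a finite $\Lambda$ to $1$ and preserves $\kappa$, $\Delta$ and $h$.

A *method* receives $x_0$, a target accuracy, and bounds for the scalar parameters. It does not receive $B$. It makes *calls* at adaptively chosen points and then outputs a point. In our upper bounds, a call returns the values, gradients and Hessians of all objectives. In our lower bounds, the functions are $C^\infty$ and a call returns their derivatives of all orders. Only calls are counted. A point $x$ is an *$\varepsilon$-solution* if $F(x)\le F(x_0)$ and $u(x)\le\varepsilon$.

A method is *affine invariant* if, for every invertible affine map $\mathcal A$, its points on the input $(F\circ\mathcal A,\mathcal A^{-1}x_0)$ are the preimages of its points on $(F,x_0)$. For a randomized method this is required in distribution.

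**Remark 2.1.** A linear change of variables turns $B$ into $\mu I$ and preserves $\kappa$, $\Lambda$, $h$ and the merit function. Hence a lower bound for all methods on $\mathcal F(\kappa,\Lambda)$ is also a lower bound for affine invariant methods on the usual subclass $B=\mu I$.

### 2.2. Preliminary results about the extended Newton step

Define

$$\Phi(x):=\max_j\big(F_j(x)-F_j(x_0)\big).$$

This function is $1$-strongly convex in $\|\cdot\|_B$. Let $x^*$ be its minimizer, so that $\Phi^*:=\Phi(x^*)=-u(x_0)$. Since $\min_j(F_j(x)-F_j(y))\le\Phi(x)-\Phi(y)$, we have

$$u(x)\le\Phi(x)-\Phi^*,\qquad \|x-x^*\|_B^2\le2(\Phi(x)-\Phi^*). \tag{2.2}$$

By convex duality in (1.2),

$$\delta(x):=\sqrt{-2\theta(x)}=\min_\lambda\|\nabla F_\lambda(x)\|_{\nabla^2F_\lambda(x)^{-1}}. \tag{2.3}$$

A minimizing $\lambda$ is a multiplier of (1.2). It satisfies $s(x)=-\nabla^2F_\lambda(x)^{-1}\nabla F_\lambda(x)$, and so $\|s(x)\|_B\le\delta(x)$. The following estimates are of the kind used in [11, 22].

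**Lemma 2.2.** *Let $F\in\mathcal F(\infty,1)$. Write $s=s(x)$ and $\delta=\delta(x)$, and let $\lambda$ be a multiplier at $x$.*

(i) *For $t:=1/\max\{1,\delta\}$, every $F_j$, and also $u$, decreases by at least $t\delta^2/3$ from $x$ to $x+ts$.*

(ii) *One has $\delta(x+s)\le\delta^2/2$ and $u(x+s)\le F_\lambda(x+s)-\min F_\lambda\le\|s\|_B^4/8$.*

*Proof.* The quadratic models are convex, so Taylor's formula gives

$$F_j(x+ts)-F_j(x)\le-t\delta^2/2+t^3\delta^3/6\le-t\delta^2/3.$$

The assertion about $u$ follows from (1.3).

For (ii), the Newton equation for $F_\lambda$ gives $\|\nabla F_\lambda(x+s)\|_{B^{-1}}\le\|s\|_B^2/2$. Now use (2.3) at $x+s$ and the strong convexity of $F_\lambda$. □

### 2.3. Preliminary results about minimization in a known norm

In this subsection $\|\cdot\|=\|\cdot\|_M$ for a known matrix $M$, and $\|\cdot\|_*$ is the dual norm. Let $P=\max_jf_j$, where each $f_j$ is convex with a $1$-Lipschitz Hessian in this norm. Let $m_j(s)$ be the second-order Taylor polynomial of $f_j(z+s)$. The *cubic step* from $z$ is $z^+:=z+s$, where $s$ minimizes the strictly convex function

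$$\max_jm_j(s)+\|s\|^3/3.$$

Since $|f_j(z+s)-m_j(s)|\le\|s\|^3/6$, we have

$$P(z^+)+\tfrac16\|s\|^3\le P(y)+\tfrac12\|y-z\|^3\quad\text{for all }y. \tag{2.4}$$

A multiplier $\lambda$ of this subproblem is supported on the active models and satisfies $\nabla m_\lambda(s)=-\|s\|Ms$. Consequently,

$$\|\nabla f_\lambda(z^+)\|_*\le\tfrac32\|s\|^2,\qquad f_\lambda(z^+)\ge P(z^+)-\tfrac13\|s\|^3. \tag{2.5}$$

**Lemma 2.3.** *Let $P$ be $\gamma$-strongly convex, let $z$ be at distance $r$ from its minimizer, and let $0<\epsilon\le1/16$. Take cubic steps from $z$ until one of them decreases $P$ by at most $\epsilon\gamma^3/4$. This takes $O((r/\gamma)^{3/4}+\log\log(1/\epsilon))$ steps, and the last point minimizes $P$ within $\epsilon\gamma^3$.*

*Proof.* Let $\gamma^3e_i$ be the error after $i$ steps. Apply (2.4) with $y$ on the segment from the current point to the minimizer. This gives $e_1\le(r/\gamma)^3/2$ and

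$$e_{i+1}\le(1-t)e_i+\sqrt2\,t^3e_i^{3/2}\quad\text{for }0\le t\le1.$$

The choice $t=\frac12\min\{1,e_i^{-1/4}\}$ yields $e_i-e_{i+1}\ge\frac14\min\{e_i,e_i^{3/4}\}$. This justifies the stopping test. It also shows that $e_i\le1/4$ after $O(1+e_1^{1/4})$ steps. From then on, the choice $t=1$ gives $2e_{i+1}\le(2e_i)^{3/2}$. □

**Lemma 2.4.** *Let $P$ be $\nu$-strongly convex, and let $P(z)-\min P\le E$, where $E\ge\nu^3$. Put $p:=\lceil(E/\nu^3)^{1/7}\rceil$. Then $O(p\log\log(16p))$ calls yield a point $z'$ with $P(z')\le P(z)$ and $P(z')-\min P\le E/2$.*

*Proof.* Set $\tau:=1/p$, $\gamma:=\nu p^2$, $K:=6p$, $\epsilon_0:=E/(6K)^2$ and $z_0:=v_0:=z$. For $0\le i<K$, let

$$y_i:=(1-\tau)z_i+\tau v_i,\qquad P_i:=P+\tfrac\gamma2\|\cdot-y_i\|^2.$$

Starting from $y_i$, use Lemma 2.3 to find a point $z_{i+1}$ that minimizes $P_i$ within $\epsilon_0$. Then put $v_{i+1}:=v_i+(z_{i+1}-y_i)/\tau$. We return the best of the points $z_i$.

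Let $z^*$ and $\bar z_i$ minimize $P$ and $P_i$, respectively. Write

$$e_i:=P(z_i)-P(z^*),\qquad V_i:=e_i+\tfrac\nu2\|v_i-z^*\|^2,\qquad w_i:=(1-\tau)z_i+\tau z^*.$$

Then $w_i-y_i=\tau(z^*-v_i)$ and $w_i-z_{i+1}=\tau(z^*-v_{i+1})$. By the strong convexity of $P_i$ and the convexity of $P$,

$$P_i(\bar z_i)+\tfrac\gamma2\|w_i-\bar z_i\|^2\le P_i(w_i)\le P(z^*)+V_i-\tau e_i.$$

In particular, $\frac\gamma2\|w_i-\bar z_i\|^2\le V_i$. We also have $\frac\gamma2\|z_{i+1}-\bar z_i\|^2\le\epsilon_0$. Replacing $\bar z_i$ by $z_{i+1}$ therefore gives

$$V_{i+1}+\tfrac\gamma2\|z_{i+1}-y_i\|^2\le V_i-\tau e_i+2\epsilon_0+2\sqrt{\epsilon_0V_i}.$$

Here $V_0\le2E$, and the last two terms sum to at most $E/K$ whenever $V_i\le3E$. By induction, $V_i\le3E$ for all $i\le K$, and

$$\tau\sum_{i<K}e_i+\frac\gamma2\sum_{i<K}\|z_{i+1}-y_i\|^2\le3E.$$

Thus $\min_ie_i\le E/2$.

It remains to count the calls. The distances $r_i:=\|\bar z_i-y_i\|$ satisfy $\sum_ir_i^2\le13E/\gamma$, and $p/128\le E/\gamma^3\le p$. Hence

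$$\sum_i(r_i/\gamma)^{3/4}\le K+\sum_i(r_i/\gamma)^2\le19p,\qquad c/p\le\epsilon_0/\gamma^3\le1/16.$$

The bound follows from Lemma 2.3. □

If $B$ were known, repeated use of Lemma 2.4 with $P=\Phi$, $M=B$ and $\nu=1$ would give a $1$-solution in $O(\Delta^{1/7}\log\log\Delta)$ calls.

## 3. Complexity analysis of affine invariant methods

### 3.1. An accelerated extended Newton method

Let $F\in\mathcal F(\infty,1)$. Every matrix $M=\nabla^2F_\lambda(x)$ satisfies $M\succeq B$. The Hessians are therefore $1$-Lipschitz in $\|\cdot\|_M$, and Section 2.3 applies in this norm. When a multiplier is not unique, we choose the one of least Euclidean norm in $\mathbb R^m$. The constants below have not been optimized.

**Algorithm 3.1.**

Step 1. *Given $x_0$ and $\Delta\ge\max\{16,u(x_0)\}$, compute a multiplier $\lambda$ of (1.2) at $x_0$. Set $x:=x_0$, $M:=\nabla^2F_\lambda(x_0)$ and $E:=\Delta$.*

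Step 2. *If $E<10^5$, go to Step 4. Otherwise set $\nu:=E^{-1/4}$ and perform $10^4+\lceil\log_2\log_2\Delta\rceil$ rounds of the following form.*

- (a) *Let $P:=\Phi+\frac\nu2\|\cdot-x\|_M^2$. Starting from $x$, apply Lemma 2.4 with the bounds $E,E/2,\dots$ until the error bound is at most $1/6$.*
- (b) *Take one more cubic step for $P$. Let $x'$ be the new point and $\lambda$ its multiplier, and put $M':=\nabla^2F_\lambda(x')$.*
- (c) *Replace $(x,M)$ by $(x',M')$.*

Step 3. *Set $E:=E/2$ and return to Step 2.*

Step 4. *Iterate $x:=x+s(x)/\max\{1,\delta(x)\}$.*

All norms used by the algorithm are Hessian norms, and all subproblems have unique solutions. The algorithm is thus affine invariant. We measure the quality of its current metric by

$$\rho(x,M):=E^{-5/8}\|x-x^*\|_M.$$

**Lemma 3.1.** *Suppose that $\Phi(x)-\Phi^*\le E$ at the start of a round. Then the round takes $O(E^{1/4}\log\log E)$ calls, $\Phi(x')\le\Phi(x)$, and*

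$$\rho(x',M')^2\le11\,(1+\rho(x,M)). \tag{3.1}$$

*If, in addition, $\rho(x,M)\le44$ and $\Phi(x)-\Phi^*\ge E/2$, then $\Phi(x')\le\Phi(x)-E/20000$.*

*Proof.* We have $P(x)-\min P\le E$ and $(E/\nu^3)^{1/7}=E^{1/4}$. Summing the costs in Lemma 2.4 as a geometric series gives the number of calls. Since $P(x')\le P(x)=\Phi(x)$, we obtain

$$\Phi(x')\le\Phi(x),\qquad \|x'-x\|_M\le\sqrt2E^{5/8}.$$

Write $\rho:=\rho(x,M)$, $G:=F_\lambda-F_\lambda(x_0)$ and $d:=x^*-x'$. By (2.4), the step in (b) has length at most $1$. Hence (2.5) gives $G(x')\ge\Phi(x')-1/3$ and

$$\|\nabla G(x')\|_{M^{-1}}\le\tfrac32+\nu\|x'-x\|_M\le3E^{3/8}.$$

Moreover, $G(x^*)\le\Phi^*\le\Phi(x')$ and $\|d\|_M\le(\rho+\sqrt2)E^{5/8}$. It follows that

$$\mathcal D:=G(x^*)-G(x')-\nabla G(x')^Td\le5E(1+\rho).$$

For $0<t\le1$, Taylor's formula and the convexity of $G$ give

$$\tfrac{t^2}2\|d\|_{M'}^2-\tfrac{t^3}6\|d\|_B^3\le G(x'+td)-G(x')-t\nabla G(x')^Td\le t\mathcal D. \tag{3.2}$$

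By (2.2), $\|d\|_B^2\le2E$. Taking $t=E^{-1/4}$ yields

$$\|d\|_{M'}^2\le10(1+\rho)E^{5/4}+E^{5/4},$$

which implies (3.1).

Under the additional assumptions,

$$P(x+t(x^*-x))\le\Phi(x)-tE/2+968t^2E.$$

Take $t=1/4000$, and use $\Phi(x')\le\min P+1/6$ together with $E\ge10^5$. □

**Theorem 3.2.** *Let $F\in\mathcal F(\infty,1)$, $\Delta\ge\max\{16,u(x_0)\}$ and $0<\varepsilon\le1$. Algorithm 3.1 reaches an $\varepsilon$-solution in*

$$O\big(\Delta^{1/4}(\log\log\Delta)^2+\log\log(16/\varepsilon)\big)$$

*calls. After $O(\Delta^{1/4}(\log\log\Delta)^2)$ calls it takes only full extended Newton steps, and it converges R-quadratically to a Pareto optimum $\bar x$ with $F(\bar x)\le F(x_0)$.*

*Proof.* We first bound $R:=\|x_0-x^*\|_M$ for the matrix of Step 1. Lemma 2.2(i) gives $\delta(x_0)\le3\Delta$. At $x_0$, the quantity $\mathcal D$ is at most $\delta(x_0)R$. Hence (3.2) with $t=1$ gives $R^2\le6\Delta R+\Delta^{3/2}$, and so $R\le7\Delta$.

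Put $\hat\rho:=\max\{1,\rho/22\}$. We claim that

$$\Phi(x)\le0,\qquad \Phi(x)-\Phi^*\le E,\qquad \hat\rho\le\Delta$$

whenever Step 2 is entered. This holds the first time. By (3.1), each round replaces $\hat\rho$ by a number not exceeding $\sqrt{\hat\rho}$. Thus $\hat\rho\le2$ once $\lceil\log_2\log_2\Delta\rceil$ rounds have been performed. By the last assertion of Lemma 3.1, the remaining $10^4$ rounds bring $\Phi(x)-\Phi^*$ down to at most $E/2$. Halving $E$ leaves $\hat\rho\le4$, which proves the claim.

Summing over $E=\Delta,\Delta/2,\dots$ shows that Steps 1–3 take $O(\Delta^{1/4}(\log\log\Delta)^2)$ calls. Step 4 starts with $F(x)\le F(x_0)$ and $u(x)\le10^5$. By Lemma 2.2(i), no objective increases in Step 4, and only $O(1)$ of its iterations have $\delta>1$. Once $\delta\le1$, the steps are full and Lemma 2.2(ii) gives the stated rate. The limit satisfies $u(\bar x)=0$. It is therefore a weak Pareto optimum, and strict convexity makes it a Pareto optimum. □

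### 3.2. A lower bound for all methods

In this subsection $m=1$. Fix integers $k\ge4$ and $N\ge1$, and set

$$n:=N+1,\qquad \varrho:=\frac{k-1}{k+1}.$$

Let $\eta$ be a fixed even $C^\infty$ function that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. We first construct one link of the chain.

**Lemma 3.3.** *There is a function $\varphi\in C^\infty(\mathbb R^2)$ of the variables $(d,\sigma)$ with the following properties.*

(i) *$\varphi(d,\sigma)=(d^2+\sigma^2)/2$ whenever $|d|,|\sigma|\le k$.*

(ii) *At each point there is a number $J\in[1,k]$ such that*

$$\tfrac12\operatorname{diag}(J,1/J)\preceq\nabla^2\varphi\preceq C\operatorname{diag}(k,1).$$

(iii) *$|\varphi_{ddd}|\le C$, and the other third derivatives are bounded by $C/k$.*

(iv) *$|\varphi_d-kd|\le2k^2$ and $|\varphi_\sigma-\sigma/k|\le Ck\log k$.*

*Proof.* Let $r(t):=\int_0^t\tau\eta(\tau)\,d\tau$. Then $r(t)=t^2/2$ on $[-1,1]$, $|r'|\le2$ and $r''\le1$. The function $r$ and its first three derivatives are bounded. Define

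$$J_0(t):=\eta(t)+(1-\eta(t))|t|,\qquad J(t):=k+\eta(2t/k)\,(J_0(t)-k).$$

Then $1\le J\le k$, with $J=1$ on $[-1,1]$ and $J=k$ for $|t|\ge k$. Considering the ranges $|t|\le2$, $2\le|t|\le k/2$ and $k/2\le|t|\le k$ separately, we find

$$|J'|+|J'''|\le C,\qquad |J''|\le C/J,\qquad J(t)\ge(1+|t|)/3\ \text{ for }|t|\le k.$$

Let $W\ge1$ be an absolute constant, chosen below. Define $q$ by $q(0)=q'(0)=0$ and $q''(\sigma)=1/J(\sigma/(Wk))$, and put

$$\varphi(d,\sigma):=\frac k2d^2-\Big(k-J\Big(\frac\sigma{Wk}\Big)\Big)k^2\,r\Big(\frac dk\Big)+q(\sigma).$$

Assertion (i) is immediate. Omitting the arguments, we have

$$\varphi_{dd}=k-(k-J)r''\in[J,Ck],\qquad \varphi_{d\sigma}=\frac{J'r'}W,\qquad \varphi_{\sigma\sigma}=\frac1J+\frac{J''r}{W^2}.$$

Since $2|ab|\le Ja^2+b^2/J$ for all real $a,b$, assertion (ii) holds if $W$ is large enough. Differentiating once more gives (iii).

For (iv), note that $\varphi_d-kd=-(k-J)kr'$ and $\varphi_\sigma=kJ'r/W+q'$. Finally,

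$$|q'(\sigma)-\sigma/k|\le Wk\int_0^k\frac{dt}{J(t)}\le Ck\log k.\qquad\square$$

For $v\in\mathbb R^n$ and $1\le i<n$, write $D_i(v):=v_i-v_{i+1}$ and $S_i(v):=v_i+v_{i+1}$. Define $\zeta$ by $\zeta(0)=\zeta'(0)=0$ and $\zeta''(t)=k\eta(t/k)$. For a number $T>0$ to be chosen later, let

$$f(x):=\sum_{i=1}^{n-1}\varphi\big(D_i(x),S_i(x)\big)+x_n^2+\zeta(x_1)-2Tx_1. \tag{3.3}$$

The term $\zeta$ serves only to shorten the first Newton step. The next lemma provides the norm that will be hidden from the method.

**Lemma 3.4.** *There is a matrix $B$ with $I/(8k)\preceq B\preceq I$ such that, for all $x,v,w$,*

$$2B\preceq\nabla^2f(x)\preceq CkB,\qquad |\nabla^3f(x)[w,v,v]|\le C\log(n+1)\,\|w\|_B\|v\|_B^2.$$

*Proof.* Let $b:=\lceil\log_2n\rceil$. For $0\le j<b$, define

$$V_j(v):=\sum_{t\ge1,\ t2^j<n}\big(v_{n-t2^j}-v_{n-(t-1)2^j}\big)^2,$$

and define $B$ by

$$16\|v\|_B^2:=\sum_{i<n}\Big(D_i(v)^2+\frac{S_i(v)^2}k\Big)+v_1^2+v_n^2+\frac1b\sum_{j<b}V_j(v). \tag{3.4}$$

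The right-hand side lies between $2\|v\|^2/k$ and $10\|v\|^2$. This gives the bounds on $B$.

Fix $x$ and $v$, and put $H:=v^T\nabla^2f(x)v$. By Lemma 3.3(ii), there are numbers $J_i\in[1,k]$ such that

$$H\ge\frac12\sum_{i<n}e_i+2v_n^2,\qquad e_i:=J_iD_i(v)^2+\frac{S_i(v)^2}{J_i}.$$

Hence the first sum in (3.4) is at most $2H$. Since $|v_i^2-v_{i+1}^2|=|D_i(v)S_i(v)|\le e_i/2$, we also have $v_1^2+v_n^2\le2H$.

To bound $V_j$, put $G_i:=v_i|v_i|$. If $v_i$ and $v_{i+1}$ have the same sign, then $|G_i-G_{i+1}|=|D_i(v)S_i(v)|$. Otherwise $|G_i-G_{i+1}|\le D_i(v)^2$. In both cases $|G_i-G_{i+1}|\le e_i$. The same two cases show that $(v_i-v_{i'})^2\le2|G_i-G_{i'}|$ for all $i,i'$. The index intervals in $V_j$ do not overlap, so

$$V_j(v)\le2\sum_{i<n}e_i\le4H.$$

Altogether $16\|v\|_B^2\le8H$, which is the lower bound on the Hessian. The upper bound follows from Lemma 3.3(ii) and $\zeta''\le k$.

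For the third derivative we use the dyadic argument of Rademacher and Menshov. Removing the binary digits of $n-i$ one at a time, starting from the lowest, writes $w_i-w_n$ as a sum with at most one increment from each $V_j(w)$. Therefore

$$\|w\|_\infty\le|w_n|+\sum_{j<b}V_j(w)^{1/2}\le4(1+b)\|w\|_B.$$

By Lemma 3.3(iii) and $|\zeta'''|\le C$,

$$|\nabla^3f(x)[w,v,v]|\le C\|w\|_\infty\Big(\sum_{i<n}\Big(D_i(v)^2+\frac{S_i(v)^2}k\Big)+v_1^2\Big)\le C\|w\|_\infty\|v\|_B^2.\qquad\square$$

The following lemma shows that $f$ cannot be minimized without moving the last coordinate.

**Lemma 3.5.** *Let $\xi:=C_1(n+k)^{1/2}k^{3/2}\log k$, where $C_1\ge1$ is a sufficiently large absolute constant, and let $T:=4\xi\varrho^{-N}$. Then*

$$f(0)-\min f\le2T^2,\qquad f(x)-\min f\ge4\xi^2\ \text{ whenever }|x_n|\le1.$$

*Proof.* We compare $f$ with the quadratic

$$\begin{aligned}Q(x)&:=\sum_{i<n}\Big(\frac k2D_i(x)^2+\frac1{2k}S_i(x)^2\Big)+x_n^2-2Tx_1\\&=\frac1{2k}\sum_{i<n}\big((k-1)x_i-(k+1)x_{i+1}\big)^2+x_1^2-2Tx_1.\end{aligned}$$

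Its minimizer is given by $\bar x_i=T\varrho^{i-1}$. Let $\|\cdot\|_Q$ be the norm defined by $\nabla^2Q$. The two expressions for $Q$ show that

$$\|v\|_Q^2\ge2\max\{v_1^2,v_n^2\},\qquad \|\bar x\|_Q^2=2T^2.$$

By Lemma 3.3(iv), the bound $|\zeta'|\le2k^2$ and the Cauchy–Schwarz inequality,

$$|(\nabla f(x)-\nabla Q(x))^Tv|\le2k^2\sum_{i<n}|D_i(v)|+Ck\log k\sum_{i<n}|S_i(v)|+2k^2|v_1|\le\xi\|v\|_Q.$$

Writing $R(x):=\|x-\bar x\|_Q$, we obtain

$$\big|f(x)-f(\bar x)-\tfrac12R(x)^2\big|\le\xi R(x).$$

In particular, $\min f\ge f(\bar x)-\xi^2/2$. Since $R(0)=\sqrt2T\ge4\xi$, it follows that $f(0)-\min f\le R(0)^2=2T^2$.

If $|x_n|\le1$, then $\bar x_n=4\xi$ gives $R(x)\ge\sqrt2(4\xi-1)\ge4\xi$. Hence

$$f(x)-\min f\ge f(x)-f(\bar x)\ge R(x)^2/4\ge4\xi^2.\qquad\square$$

**Theorem 3.6.** *There is an absolute constant $C_0\ge1$ with the following property. Let $k\ge4$, $N\ge1$ and $l\ge2N+2$. For every deterministic method that makes at most $N$ calls in $\mathbb R^l$, there is a $C^\infty$ function $F\in\mathcal F(C_0k,\,C_0\log(N+2))$, with $m=1$, on which its output $z$ from $x_0=0$ satisfies*

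$$u(z)\ge\max\Big\{4,\ \frac18\Big(\frac{k-1}{k+1}\Big)^{2N}u(0)\Big\}. \tag{3.5}$$

*If $N=k$, then moreover*

$$u(0)\le C_0k^4\log^2k,\qquad \|s(0)\|_B\le C_0k\log k. \tag{3.6}$$

*If $l$ exceeds a threshold depending only on $k$ and $N$, the same is true for every randomized method, with (3.5) holding with probability at least $1/2$.*

*Proof.* Put $\psi(a,a'):=\varphi(a-a',a+a')-a^2-a'^2$. By Lemma 3.3(i), $\psi$ vanishes on $[-2,2]^2$. For $1\le t\le n$, let

$$g_t(x):=\zeta(x_1)-x_1^2-2Tx_1+\sum_{i<t}\psi(x_i,x_{i+1}).$$

Then $f(x)=2\|x\|^2+g_n(x)$, and $g_t$ depends only on $x_1,\dots,x_t$. Furthermore,

$$|x_i|\le1\ \text{ for all }i\ge t\quad\Longrightarrow\quad g_n=g_t\ \text{ near }x. \tag{3.7}$$

For an $l\times n$ matrix $A$ with orthonormal columns $a_1,\dots,a_n$, define

$$F_A(z):=2\|z\|^2+g_n(A^Tz),\qquad B_A:=ABA^T+I-AA^T.$$

The function $F_A$ is the direct sum of $f$ and an isotropic quadratic. Hence the conclusions of Lemma 3.4 hold for $(F_A,B_A)$, and $F_A$ lies in the asserted class. We also have $F_A(z)\ge f(A^Tz)$ and $\min F_A=\min f$. By Lemma 3.5, (3.5) holds whenever $|a_n^Tz|\le1$.

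If $N=k$, then $\varrho^{-N}\le9$, and so $T\le Ck^2\log k$. The gradient of $f$ at $0$ is $(-2T,0,\dots,0)^T$, and its Hessian there is $\operatorname{diag}(k+2,4,\dots,4)$. Thus $s(0)=2Ta_1/(k+2)$, and (3.6) follows.

*Deterministic methods.* Let $z_1,\dots,z_N$ be the points of the calls and let $z_n$ be the output. Once $z_t$ has been produced, choose a unit vector $a_t$ orthogonal to $z_1,\dots,z_t$ and to $a_1,\dots,a_{t-1}$. This is possible because $l\ge2n$. For $t\le N$, answer the call with the derivatives of $2\|z\|^2+g_t(A^Tz)$, which involve only $a_1,\dots,a_t$.

At the end, $a_i^Tz_t=0$ for all $i\ge t$. By (3.7), every answer is the correct one for $F_A$. Since $a_n^Tz_n=0$, the output satisfies (3.5).

*Randomized methods.* We first remove the information available at very distant points. For small $\omega>0$, put

$$\chi(z):=\eta\big(\omega\log(1+\|z\|^2)\big),\qquad \widetilde F_A(z):=2\|z\|^2+\chi(z)g_n(A^Tz).$$

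In the rest of the proof, constants may depend on $k$ and $N$, but not on $A$, $l$ or $\omega$. Where $\chi$ is not locally constant, we have $\|z\|\ge1$ and $\|\nabla^j\chi(z)\|=O(\omega\|z\|^{-j})$ for $j=1,2,3$. In the same region, the $j$th derivative of $g_n(A^Tz)$ is $O(\|z\|^{2-j})$ for $j=0,1,2$. Therefore

$$\nabla^2\widetilde F_A=\chi\nabla^2F_A+4(1-\chi)I+O(\omega),\qquad \nabla^3\widetilde F_A=\chi\nabla^3F_A+O(\omega).$$

Since $I/(8k)\preceq B_A\preceq I$, the function $\widetilde F_A$ lies in the asserted class if $\omega$ is small enough.

We also take $\omega$ so small that the level set $\{F_A\le F_A(0)\}$ lies in the interior of the ball $\{\chi=1\}$. By convexity, $\widetilde F_A$ then has the same minimum as $F_A$ and exceeds $F_A(0)$ outside this ball. The point $0$ itself satisfies (3.5). Hence, for $\widetilde F_A$, the bounds (3.6) are unchanged, and (3.5) holds whenever $|a_n^Tz|\le1$ or $z\notin\operatorname{supp}\chi$. Let $R$ be the radius of $\operatorname{supp}\chi$.

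Choose $A$ uniformly at random, and answer call $t$ using $2\|z\|^2+\chi(z)g_t(A^Tz)$. Then $z_t$ is determined by $a_1,\dots,a_{t-1}$ and the method's random seed. Given these, each $a_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $l-n$. By Markov's inequality,

$$\mathbb P\big(\|z_t\|\le R\ \text{ and }\ |a_i^Tz_t|>1\big)\le R^2/(l-n).$$

If $l\ge n+2n^2R^2$, then with probability at least $1/2$ none of these events occurs. In that case all answers are correct for $\widetilde F_A$, and the output satisfies (3.5). By averaging, some fixed $A$ has the required property. □

## 4. Applications

We now combine the two bounds. Theorem 3.6 extends to any $m$ by taking all objectives equal. In each lower bound below, "every method" refers to deterministic methods in the dimensions stated, and to randomized methods in sufficiently large dimension. A randomized method fails with probability at least $1/2$. By Remark 2.1, the lower bounds hold for affine invariant methods under the usual assumptions, with $B=\mu I$.

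### 4.1. Theorems under the classical Lipschitz condition

We keep the normalization $\Lambda=1$.

**Theorem 4.1.** *Let $m\ge1$ and let $\Delta$ be sufficiently large. Consider the problems with $F\in\mathcal F(\infty,1)$ and $u(x_0)\le\Delta$.*

(i) *For $0<\varepsilon\le1$, an affine invariant method finds an $\varepsilon$-solution of each of them in $O(\Delta^{1/4}(\log\log\Delta)^2+\log\log(16/\varepsilon))$ calls.*

(ii) *If $l\ge\Delta^{1/4}$, then every method that makes at most $c\Delta^{1/4}/\log\Delta$ calls fails, on one of them, to find a point with $u\le1$.*

*Proof.* Assertion (i) is Theorem 3.2. For (ii), apply Theorem 3.6 with $N=k$, after multiplying the functions and the matrix $B$ by $(C_0\log(k+2))^2$. The resulting problem lies in $\mathcal F(C_0k,1)$ and satisfies

$$u(x_0)\le Ck^4\log^4k,\qquad \|s(x_0)\|_B\le Ck\log^2k. \tag{4.1}$$

The output has merit at least $4$. Take $k=\lfloor c\Delta^{1/4}/\log\Delta\rfloor$ with $c$ sufficiently small. □

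**Theorem 4.2.** *Let $m\ge1$ and let $h$ be sufficiently large. Consider the problems with $F\in\mathcal F(\infty,1)$ and $\|s(x_0)\|_B\le h$.*

(i) *For $0<\varepsilon\le1$, an affine invariant method finds an $\varepsilon$-solution of each of them in $O(h(\log\log h)^2+\log\log(16/\varepsilon))$ calls.*

(ii) *If $l\ge h$, then every method that makes at most $ch/\log^2h$ calls fails, on one of them, to find a point with $u\le1$.*

*Proof.* Let $x_1:=x_0+s(x_0)$, and let $\lambda$ be a multiplier at $x_0$. If $F(x_1)\le F(x_0)$, we start Algorithm 3.1 from $x_1$. In this case $u(x_1)\le h^4/8$ by Lemma 2.2(ii).

Otherwise some objective increases, and Taylor's formula gives $|\theta(x_0)|\le h^3/6$. Then

$$u(x_0)\le F_\lambda(x_0)-\min F_\lambda\le|\theta(x_0)|+h^3/6+h^4/8\le h^4,$$

and we start from $x_0$. In both cases Theorem 3.2 applies with $\Delta=h^4$, which proves (i).

Assertion (ii) follows from (4.1) with $k=\lfloor ch/\log^2h\rfloor$. □

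**Remark 4.1.** If a point satisfies the Kantorovich criterion $\|s(x)\|_B\le1/2$, then one more call gives a point with $u\le1/128$, by Lemma 2.2(ii). The lower bounds therefore also apply to the task of finding a point that meets this criterion. If $B$ is known, the reduction in the last proof and Lemma 2.4 give a $1$-solution in $O(h^{4/7}\log\log h)$ calls.

### 4.2. A theorem under a bound on the condition number

**Theorem 4.3.** *Let $m\ge1$, let $\kappa$ be sufficiently large, and let $0<\varepsilon\le1/64$. Consider the problems with $F\in\mathcal F(\kappa,\infty)$.*

(i) *An affine invariant method finds an $\varepsilon u(x_0)$-solution of each of them in $O(\kappa\log(1/\varepsilon))$ calls.*

(ii) *If $l\ge\kappa\log(1/\varepsilon)$, then every method that makes at most $c\kappa\log(1/\varepsilon)$ calls fails, on one of them, to find a point with $u\le\varepsilon u(x_0)$.*

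*Proof.* (i) We use Nesterov's minimax method [18, Section 2.3]. For a maximum of $a$-strongly convex functions with $b$-Lipschitz gradients, it reduces the optimality gap by the factor $2(1-\sqrt{a/b})^N$ in $N$ iterations. With $M:=\nabla^2F_1(x_0)$, we have

$$M/\kappa\preceq\nabla^2F_j(x)\preceq\kappa M\quad\text{for all }j\text{ and }x.$$

Apply that method to $\Phi$ in the norm $\|\cdot\|_M$, with $a=1/\kappa$ and $b=\kappa$, and use (2.2).

(ii) Apply Theorem 3.6 with $k=\lfloor\kappa/C_0\rfloor$. Since $(k-1)/(k+1)\ge e^{-3/k}$, the inequality $u(z)\le\varepsilon u(0)$ requires

$$N\ge\frac k6\log\frac1{8\varepsilon}\ge\frac k{12}\log\frac1\varepsilon.\qquad\square$$

**Remark 4.2.** The bounds in Theorem 4.3 match up to a constant factor. Those in Theorems 4.1 and 4.2 determine the exponents but leave logarithmic gaps. Part of each gap comes from the averaging over dyadic scales in (3.4). We do not know whether the logarithms can be removed.

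## REFERENCES

[1] Y. Arjevani and O. Shamir, *Oracle complexity of second-order methods for finite-sum problems*, in Proceedings of ICML, 2017; arXiv:1611.04982.

[2] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., 178 (2019), pp. 327–360.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[4] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, *Optimal and adaptive Monteiro–Svaiter acceleration*, in Proceedings of NeurIPS, 2022.

[5] A. d'Aspremont, C. Guzmán, and M. Jaggi, *Optimal affine-invariant smooth minimization algorithms*, SIAM J. Optim., 28 (2018), pp. 2384–2405.

[6] P. Deuflhard and G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal., 16 (1979), pp. 1–10.

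[7] N. Doikov and Yu. Nesterov, *Contracting proximal methods for smooth convex optimization*, SIAM J. Optim., 30 (2020), pp. 3146–3169.

[8] N. Doikov and Yu. Nesterov, *High-order optimization methods for fully composite problems*, SIAM J. Optim., 32 (2022), pp. 2402–2427.

[9] N. Doikov and Yu. Nesterov, *Affine-invariant contracting-point methods for convex optimization*, Math. Program., 198 (2023), pp. 115–137.

[10] P. Dvurechensky and Yu. Nesterov, *Improved global performance guarantees of second-order methods in convex minimization*, arXiv:2408.11022, 2024.

[11] J. Fliege, L. M. Graña Drummond, and B. F. Svaiter, *Newton's method for multiobjective optimization*, SIAM J. Optim., 20 (2009), pp. 602–626.

[12] D. S. Gonçalves, M. L. N. Gonçalves, and J. G. Melo, *A cubic regularization method for multiobjective optimization*, arXiv:2506.08181, 2025.

[13] S. Hanzely, F. Abdukhakimov, and M. Takáč, *Newton method revisited: Global convergence rates up to $O(k^{-3})$ for stepsize schedules and linesearch procedures*, arXiv:2405.18926, 2024.

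[14] S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richtárik, and M. Takáč, *A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate*, in Proceedings of NeurIPS, 2022; arXiv:2211.00140.

[15] D. Kovalev and A. Gasnikov, *The first optimal acceleration of high-order methods in smooth convex optimization*, in Proceedings of NeurIPS, 2022.

[16] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim., 23 (2013), pp. 1092–1125.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[19] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

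[20] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

[21] H. Tanabe, E. H. Fukuda, and N. Yamashita, *New merit functions for multiobjective optimization and their properties*, Optimization, 73 (2024).

[22] J. Wang, Y. Hu, C. K. W. Yu, C. Li, and X. Yang, *Extended Newton methods for multiobjective optimization: Majorizing function technique and convergence analysis*, SIAM J. Optim., 29 (2019), pp. 2388–2421.

[23] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Proceedings of NIPS, 2016.

[24] Y. Wu, Y. Wang, and Y. Hu, *Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization*, arXiv:2606.30250, 2026.
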